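# Limits of Log-Likelihood Tests for Markov Sources under Relative Entropy and Context-Length Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a long text comes from one of two finite-alphabet Markov sources $G_0,G_1$ with positive transition probabilities, and that $G_0$ is rejected when the text has large logarithmic loss under a detector model $P$. The detector reads $k$ tokens of context, at least as many as the sources do, and lies within relative entropy rate $\epsilon$ of $G_0$. Vinestock and Kipnis optimized a detector in such a ball, assuming that the variance of the loss does not depend on $P$. We drop this assumption and determine how close the test can come to Stein's exponent. Above an explicit critical radius nothing is lost. Below it, we express the best exponent exactly as a minimum over decompositions of $G_0$ into two stationary components, and show that every finite context leaves a gap. For fixed $\epsilon$ in this range, the gap is $\exp\{-kR(\epsilon)-\Theta(k^{1/3})\}$, where $R(\epsilon)$ is a constrained source coding exponent. When the critical radius is positive, we also find, to the same precision, the smallest radius that yields a prescribed improvement over $P=G_0$, and we derive the limiting trade-off for $\epsilon$ of order $k^{-1/2}$.**

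## I. Introduction

### A. Problem Setup

Let $\mathcal X$ be a finite alphabet. A *model of order $k$* is a stationary Markov source $P$ on $\mathcal X$ whose transition probabilities $P(x_k\mid x_{0:k-1})$ are all positive. Throughout, $G_0\ne G_1$ are fixed models of order $r\ge0$. We test

$$H_0:X_{1:n}\sim G_0\quad\text{versus}\quad H_1:X_{1:n}\sim G_1\tag{1}$$

by rejecting $H_0$ when the logarithmic loss $L(X_{1:n};P):=-\log P(X_{1:n})$ exceeds a threshold. The detector $P$ may be designed with knowledge of both sources. It has context length $k\ge r$ and must stay close to the null:

$$P\in\mathcal P_{k,\epsilon}:=\{P'\text{ a model of order }k:\ D(G_0\|P')\le\epsilon\}.\tag{2}$$

Here $D$ is the relative entropy rate. We write $\mathcal H$ for the entropy rate and use natural logarithms.

Let $\beta_n(P,\alpha)$ be the smallest Type II error among thresholds whose Type I error is at most $\alpha\in(0,1)$. The exponent

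$$E(P):=\lim_{n\to\infty}-\tfrac1n\log\beta_n(P,\alpha)\tag{3}$$

exists and does not depend on $\alpha$ (Lemma 1). The likelihood ratio test achieves Stein's exponent $D(G_0\|G_1)$. Our subject is the gap

$$\Gamma_k(\epsilon):=D(G_0\|G_1)-\sup_{P\in\mathcal P_{k,\epsilon}}E(P).\tag{4}$$

### B. Motivation: How Much Can a Nearby Detector Gain?

The loss of a text under an available language model is a common statistic for authorship detection [2], [3]. Vinestock and Kipnis [1] asked which model in a relative entropy ball around $G_0$ makes this statistic most powerful. They assumed that $L$ belongs to a location-scale family whose scale is the same for all $P$. The power then increases with $\Delta=D(G_1\|P)-D(G_0\|P)$. They showed that $\Delta$ is maximized by $G_0-\gamma(G_1-G_0)$ for a suitable $\gamma>0$, and that the gain over $P=G_0$ is of order $\sqrt\epsilon$.

A model with context can spend its allowance $\epsilon$ unevenly, mostly on rare contexts. It can thus change the spread and tails of $L$ as well as the mean. The $\sqrt\epsilon$ law therefore leaves open how far the test can be improved.

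Related work considers different optimization problems. Exponential error bounds for perplexity tests with a given evaluator appear in [3], and Stein exponents for text detection under contamination in [4]. Boroumand and Guillén i Fàbregas [5] compute the exponents of mismatched tests between memoryless sources, and their worst case when the *sources* vary in a ball; see also [6]. Merhav [7] optimizes detection together with compression, but there the decision need not be a threshold on the code length. To our knowledge, the dependence of (4) on $k$ and $\epsilon$ has not been studied.

### C. Contributions

The gap vanishes when $\epsilon$ exceeds a critical radius $\epsilon_c$, defined in (6). Our theorems assume $\epsilon_c>0$ and concern radii below it.

We first give an exact formula for $\Gamma_k(\epsilon)$ at every $k\ge r$ and $0<\epsilon<\epsilon_c$. When the best exponent is positive, the optimal detector is unique. It retains the linear form found in [1], with $G_1$ replaced by a least-favorable source.

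Our main result is that, for fixed $0<\epsilon<\epsilon_c$,

$$\Gamma_k(\epsilon)=\exp\{-kR(\epsilon)-\Theta(k^{1/3})\},\qquad k\to\infty,$$

where $R(\epsilon)>0$ is the value of a convex program that does not involve $k$. The lower bound applies to every detector in $\mathcal P_{k,\epsilon}$.

Finally, we let the radius shrink. For any fixed exponent strictly between $E(G_0)$ and Stein's, context of order $\log(1/\epsilon)$ is necessary and sufficient, and we find the constant. For $\epsilon=c/\sqrt k$ we compute the limit of $\sqrt k\,\Gamma_k(\epsilon)$.

### D. Detectors in a Large Ball

For a model $P$, put $\ell_P(x_{0:k}):=-\log P(x_k\mid x_{0:k-1})$. Write $Q[f]$ for the mean of $f$ under $Q$. The centered loss and the centered log-likelihood ratio are

$$u:=\ell_{G_0}-\mathcal H(G_0),\qquad \lambda:=\ell_{G_0}-\ell_{G_1}+D(G_0\|G_1).\tag{5}$$

Both are functions of $r+1$ consecutive tokens, and both have mean zero under $G_0$.

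As noted in [1, Sec. I-D], the constraint costs nothing if the ball contains a normalized power of $G_0/G_1$. For Markov sources, this happens beyond the radius

$$\epsilon_c:=\max\{\mathcal H(Q)-\mathcal H(G_0):\ Q[\lambda]\le0\},\tag{6}$$

where $Q$ ranges over stationary Markov sources of order $r$ (see Remark 1). For memoryless sources, the first-order condition at $Q=G_0$ shows that $\epsilon_c>0$ unless $G_0$ is uniform or $G_1\propto G_0^s$ for some $s<1$.

### E. Paper Structure

Section II evaluates $E(P)$ and introduces tilted models. Section III states the main results, Section IV works out an example, and Section V concludes. The proofs are in the Appendix.

## II. Error Exponents and Tilted Models

### A. The Exponent of a Given Detector

Let $\mathcal S_k$ be the polytope of distributions on *windows* $x_{0:k}$ whose marginals on $x_{0:k-1}$ and $x_{1:k}$ agree. We identify a stationary Markov source of order at most $k$ with its window law. Models of order $k$ are then the strictly positive elements of $\mathcal S_k$. All linear combinations below are combinations of window laws.

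For $Q\in\mathcal S_k$ and a model $P$ of order at most $k$,

$$\mathcal H(Q)=H_Q(X_k\mid X_{0:k-1}),\qquad D(Q\|P)=Q[\ell_P]-\mathcal H(Q).$$

The map $Q\mapsto D(Q\|P)$ is continuous, convex and nonnegative, and it vanishes only at $P$.

**Lemma 1.** *For every model $P$ of order $k\ge r$ and every $\alpha\in(0,1)$,*

$$E(P)=\min\{D(Q\|G_1):\ Q\in\mathcal S_k,\ Q[\ell_P]\le G_0[\ell_P]\}.\tag{7}$$

This is the Markov form of a known formula for mismatched tests [5, Thm. 2].

### B. Tilted Models

For a function $f$ of windows, define $J_f(Q):=Q[f]-D(Q\|G_0)$. By (5),

$$J_u(Q)=\mathcal H(Q)-\mathcal H(G_0),\qquad J_\lambda(Q)=D(G_0\|G_1)-D(Q\|G_1).\tag{8}$$

We use the standard exponential tilting of a Markov chain [8, Sec. 3.1]. Consider the nonnegative matrix on contexts that gives weight $G_0(x_k\mid x_{0:k-1})e^{f(x_{0:k})}$ to the transition from $x_{0:k-1}$ to $x_{1:k}$. Let $e^{\Pi(f)}$ be its Perron root and $v$ its positive right eigenvector. For $k=0$, take $e^{\Pi(f)}=G_0[e^f]$ and $v=1$. Then

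$$G^f(x_k\mid x_{0:k-1}):=G_0(x_k\mid x_{0:k-1})\,e^{f(x_{0:k})-\Pi(f)}\,\frac{v(x_{1:k})}{v(x_{0:k-1})}\tag{9}$$

defines a model of order $k$. Every model $P$ of order $k$ arises in this way, from $f=\ell_{G_0}-\ell_P$.

The logarithm of the last factor in (9) has mean zero under any stationary $Q$, of any order. Hence

$$D(Q\|G^f)=\Pi(f)-J_f(Q),\tag{10}$$

$$(Q-G_0)[\ell_{G^f}]=(Q-G_0)[u-f].\tag{11}$$

By (10), $\Pi(f)=\max_QJ_f(Q)$, with unique maximizer $G^f$. Thus $\Pi$ is convex and differentiable, with gradient $G^f$.

**Remark 1.** Lagrange duality applied to (6) gives $\epsilon_c=\inf_{a>0}\Pi(u-a\lambda)$. The model $P=G^{u-a\lambda}$ has $D(G_0\|P)=\Pi(u-a\lambda)$. By (11), its constraint in (7) reads $Q[\lambda]\le0$, so $E(P)=D(G_0\|G_1)$ by (8). Therefore $\Gamma_k(\epsilon)=0$ for all $k\ge r$ when $\epsilon>\epsilon_c$.

## III. Optimal Detector

### A. Optimal Detector at a Given Context Length

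We say that a pair $A,B\in\mathcal S_k$ *splits* $G_0$ if, for some $p\in(0,1)$,

$$G_0(x_{0:k})=pA(x_{0:k})+(1-p)B(x_{0:k})\quad\text{for all }x_{0:k}.\tag{12}$$

**Theorem 1.** *Let $k\ge r$ and $0<\epsilon<\epsilon_c$. Then*

$$\max_{P\in\mathcal P_{k,\epsilon}}E(P)=\min\{D(A\|G_1):\ (A,B)\text{ splits }G_0,\ \mathcal H(B)\ge\mathcal H(G_0)+\epsilon\},\tag{13}$$

*and this value is smaller than $D(G_0\|G_1)$. If it is positive, the maximizer $P^*$ is unique, and every minimizing pair $(A^*,B^*)$ has $B^*=P^*$. In that case, for some $\gamma>0$,*

$$P^*=G_0-\gamma(A^*-G_0),\qquad D(G_0\|P^*)=\mathcal H(P^*)-\mathcal H(G_0)=\epsilon.\tag{14}$$

The inequality "$\le$" in (13) has a short proof. For any $P\in\mathcal P_{k,\epsilon}$ and any feasible pair,

$$B[\ell_P]\ \ge\ \mathcal H(B)\ \ge\ \mathcal H(G_0)+\epsilon\ \ge\ G_0[\ell_P].\tag{15}$$

By (12), this forces $A[\ell_P]\le G_0[\ell_P]$, and Lemma 1 gives $E(P)\le D(A\|G_1)$. In words, $B$ has too much entropy to receive a smaller loss than the null, so $A$ cannot receive a larger one. Theorem 1 says that this is the only obstruction.

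**Remark 2.** By (14), the entropy rate of $P^*$ equals its cross-entropy rate on null text. The optimal detector is thus entropy calibrated to $G_0$ in the sense of [9].

### B. Long Contexts at a Fixed Radius

As a process, $G_0$ is ergodic and admits no nontrivial decomposition into stationary sources. Splittings exist only because the window is finite. The next result measures how quickly their effect disappears. Define

$$R(\epsilon):=\min\{D(Q\|G_0):\ Q\in\mathcal S_r,\ \mathcal H(Q)\ge\mathcal H(G_0)+\epsilon,\ Q[\lambda]\le0\}.\tag{16}$$

**Theorem 2.** *Let $0<\epsilon<\epsilon_c$. Then $R(\epsilon)>0$, and there are constants $0<c_1<c_2$, depending on $G_0,G_1,\epsilon$, such that for all large $k$,*

$$e^{-kR(\epsilon)-c_2k^{1/3}}\ \le\ \Gamma_k(\epsilon)\ \le\ e^{-kR(\epsilon)-c_1k^{1/3}}.$$

Without its last constraint, (16) is the error exponent of fixed-length coding of $G_0$ at rate $\mathcal H(G_0)+\epsilon$ [10].

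The factor multiplying $e^{-kR(\epsilon)}$ is not polynomial, unlike the prefactors of ordinary large deviation probabilities. The cause is the stationarity of $B$. For $B$ to carry much weight in (12), a certain log-likelihood ratio must stay in a narrow band as the window slides. A band of width $M$ costs order $M$ in the logarithm of the weight. Staying inside it costs a further $k/M^2$, as for a random walk confined to a strip [11]. These costs balance at $M=k^{1/3}$.

### C. The Smallest Useful Radius

Let $\delta_0:=D(G_0\|G_1)-E(G_0)$ be the gap of the detector $P=G_0$. By Theorem 1, $\delta_0>0$ when $\epsilon_c>0$. For $0<\delta<\delta_0$, put

$$\tilde R(\delta):=\min\{D(Q\|G_0):\ Q\in\mathcal S_r,\ D(Q\|G_1)\le D(G_0\|G_1)-\delta,\ Q[u]\le0\}.\tag{17}$$

**Theorem 3.** *Assume $\epsilon_c>0$ and fix $0<\delta<\delta_0$. Then $\tilde R(\delta)>0$ and, as $k\to\infty$,*

$$\inf\{\epsilon>0:\ \Gamma_k(\epsilon)<\delta\}=\exp\{-k\tilde R(\delta)-\Theta(k^{1/3})\}.$$

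Consequently, as $\epsilon\to0$, the shortest context that brings the gap below $\delta$ is $(1+o(1))\log(1/\epsilon)/\tilde R(\delta)$. In particular, no bound on the gain in exponent over $P=G_0$ can vanish with $\epsilon$ uniformly in $k$.

### D. The Gaussian Regime

In Theorem 2 the gap is exponentially small, and in Theorem 3 the radius is. Between these cases, both are of order $k^{-1/2}$.

Let $\sigma_t^2$ be the asymptotic variance per token of the partial sums of $\lambda-tu$ under $G_0$. Let $\psi(z):=\mathbb E(Z-z)_+$ for a standard normal $Z$.

**Theorem 4.** *Assume $\epsilon_c>0$. For every $c>0$,*

$$\lim_{k\to\infty}\sqrt k\;\Gamma_k(c/\sqrt k)=\min\{\sigma_t\psi(-z):\ t>0,\ z\in\mathbb R,\ \sigma_t\psi(z)=tc\},\tag{18}$$

*and the limit is positive.*

Explicit detectors approach this limit. Let $\bar s$ be the average of $\lambda-tu$ over the current window. The detectors are the models $G^f$ with $f=-(\bar s-\tau)_+/t$ for a suitable $\tau$. They penalize a window only when this moving average exceeds $\tau$.

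## IV. An Example

Consider the memoryless sources $G_0=(\frac12,\frac14,\frac14)$ and $G_1=(\frac12,\frac38,\frac18)$. Stein's exponent is $\frac14\log\frac43$. The loss under $P=G_0$ has the same law under both hypotheses, so $E(G_0)=0$.

The sources $Q_\rho=(1-\rho,\frac\rho2,\frac\rho2)$ satisfy $Q_\rho[\lambda]\le0$ for $\rho\ge\frac12$, and they include the uniform source. Hence $\epsilon_c=\log3-\frac32\log2$.

To evaluate (16), drop its last constraint and symmetrize the last two symbols. The resulting minimizer satisfies the dropped constraint. With $h_2$ the binary entropy, we get

$$R(\epsilon)=\log2-h_2(\rho),\qquad\text{where}\quad h_2(\rho)+\rho\log2=\tfrac32\log2+\epsilon,\quad \rho\in(\tfrac12,\tfrac23).$$

In particular, $R(\epsilon)\sim2\epsilon^2/(\log2)^2$ as $\epsilon\to0$.

The $\Delta$-maximizing detector of [1] is $(\frac12,\frac14-\frac\gamma8,\frac14+\frac\gamma8)$. Its exponent is positive, but its entropy is below $\mathcal H(G_0)$. By (14), it fails to maximize the exponent for every $0<\epsilon<\epsilon_c$, even among memoryless detectors.

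Finally, $G_1$ is feasible in (17), and the feasible set shrinks to $\{G_1\}$ as $\delta\uparrow\delta_0$. Thus $\tilde R(\delta)\uparrow D(G_1\|G_0)$. Let $\epsilon\to0$ with $k\sim a\log(1/\epsilon)$. By Theorem 3, the best exponent tends to zero if $a<1/D(G_1\|G_0)\approx15.3$, and stays bounded away from zero if $a>1/D(G_1\|G_0)$.

## V. Conclusions

We characterized the best error exponent of a log-likelihood test between positive Markov sources when the detector has finite context and lies in a relative entropy ball. For a radius below the critical one, the test is limited exactly by the ways in which a window of null text decomposes into two stationary components. This description gives matching upper and lower bounds in three regimes of radius and context length.

Throughout, the text length tends to infinity before the context length does, and the constants depend on the sources. We have not determined the coefficient of $k^{1/3}$ in Theorems 2 and 3.

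## Appendix

We prove Lemma 1 and Theorems 1–4 in order. We use two standard facts about a model $G$ of order $k$ and a function $f$ of windows.

**(F1)** The averages of $f$ along $G$ obey a large deviation principle with rate $y\mapsto\min\{D(Q\|G):Q\in\mathcal S_k,\ Q[f]=y\}$ [8, Sec. 3.1].

**(F2)** The chain forgets its initial context exponentially fast. From any initial context, the centered sums of $n$ values of $f$, which may be vector valued, have second moment $O(n)$ and obey the functional central limit theorem. The asymptotic variance of a scalar $f$ is zero only if $f$ is *trivial*, meaning that $f=\text{const}+v(x_{0:k-1})-v(x_{1:k})$ for some $v$ [12, Chs. 16–17].

For a trivial $f$, the mean $Q[f]$ is the same for all stationary $Q$. We write $U$ for the uniform memoryless source.

### Proof of Lemma 1

If $P=U$, the loss is constant and both sides of (7) are zero. Otherwise $P[\ell_P]<\log|\mathcal X|\le U[\ell_P]$, so $Q[\ell_P]$ is not constant on $\mathcal S_k$. Since $G_0$ lies in the relative interior of $\mathcal S_k$, the point $y_0:=G_0[\ell_P]$ is interior to the range of $Q[\ell_P]$. The convex function

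$$I(y):=\min\{D(Q\|G_1):Q[\ell_P]\le y\}$$

is therefore continuous at $y_0$.

The loss $L$ differs from a sum of values of $\ell_P$ by a bounded amount, so $L/n\to y_0$ in probability under $G_0$. Fix a small $\eta>0$. For large $n$, the threshold $n(y_0+\eta)$ meets the level, and no threshold below $n(y_0-\eta)$ does. Hence

$$G_1\big(L\le n(y_0-\eta)\big)\le\beta_n(P,\alpha)\le G_1\big(L\le n(y_0+\eta)\big).$$

By (F1), every limit point of $-\frac1n\log\beta_n$ lies between $I(y_0+2\eta)$ and $I(y_0-2\eta)$. Let $\eta\to0$. □

### Proof of Theorem 1

The following lemma completes a single component to a splitting.

**Lemma 2.** *Suppose $G_0[h]=0$. Let $B\in\mathcal S_k$ satisfy $B\le KG_0$ on all windows and $B[h]\le-b$, where $0<b\le1$. Then some $A$ forms a splitting $(A,B)$ of $G_0$ with $J_h(A)\ge b^2/(4K)$.*

*Proof.* Put $\theta=b/(2K)$ and $A=G_0-\theta(B-G_0)$. Since $\theta K\le1$, we have $A\in\mathcal S_k$. By the chain rule, $D(A\|G_0)$ is at most the relative entropy between the two window laws. This in turn is at most their chi-squared divergence, so

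$$D(A\|G_0)\le\theta^2\sum_{x_{0:k}}\frac{(B-G_0)^2}{G_0}\le\theta^2K.$$

Thus $J_h(A)\ge\theta b-\theta^2K=b^2/(4K)$. □

Let $e^*:=\sup_{P\in\mathcal P_{k,\epsilon}}E(P)$. We showed after (15) that $e^*\le D(A\|G_1)$ for every feasible pair.

*The gap is positive.* We have $G_1[\lambda]>0=G_0[\lambda]$. Extending the segment from $G_1$ slightly past $G_0$ gives an element of $\mathcal S_r$ under which $\lambda$ has negative mean. Mixing a small amount of it into a maximizer of (6) gives

$$Q^\circ\in\mathcal S_r,\qquad J_u(Q^\circ)>\epsilon,\qquad Q^\circ[\lambda]<0.\tag{19}$$

Apply Lemma 2 with $h=\lambda$ and with $B$ the window law of $Q^\circ$. By (8), $e^*<D(G_0\|G_1)$.

*The supremum is attained.* The bound $G_0[\ell_P]\le\mathcal H(G_0)+\epsilon$ keeps all transition probabilities away from zero, so $\mathcal P_{k,\epsilon}$ is compact. It excludes $U$, because $D(G_0\|U)\ge\epsilon_c$. For $P\ne U$, continuity of $I$ shows that $E(P)$ is the infimum of $D(Q\|G_1)$ over those $Q$ that satisfy the constraint in (7) strictly. Such a $Q$ remains feasible for nearby detectors. Thus $E$ is upper semicontinuous and attains its maximum.

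*A matching splitting exists.* Consider the convex sets

$$\mathcal A=\{A\in\mathcal S_k:D(A\|G_1)\le e^*\},\qquad \mathcal F=\{f:\Pi(f)-G_0[f]\le\epsilon\}.$$

The first is compact and does not contain $G_0$. By (10), $f\in\mathcal F$ exactly when $G^f\in\mathcal P_{k,\epsilon}$.

By (7) and (11), for each $f\in\mathcal F$ some $A\in\mathcal A$ has $(A-G_0)[u-f]\le0$. This expression is affine in each argument and $\mathcal A$ is compact, so the minimax theorem [13] lets us exchange the minimum over $A$ and the supremum over $f$. We obtain a single $A\in\mathcal A$ with

$$A[\ell_P]\le G_0[\ell_P]\qquad\text{for all }P\in\mathcal P_{k,\epsilon}.\tag{20}$$

Now maximize $(A-G_0)[\ell_P]$ over the compact set $\mathcal P_{k,\epsilon}$. This is the problem of [1, Thm. 2], with $A$ in place of $G_1$. By (11), it amounts to maximizing $(G_0-A)[f]$ over $\mathcal F$, where $f=0$ is strictly feasible. At a maximizer $f$, the Karush–Kuhn–Tucker conditions give

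$$G_0-A=\kappa(G^f-G_0),\qquad\kappa\ge0.$$

Since $A\ne G_0$, we have $\kappa>0$ and the constraint is binding. Hence, with $B:=G^f$, the pair $(A,B)$ splits $G_0$ and $D(G_0\|B)=\epsilon$. Taking $P=B$ in (20) and using (12),

$$\mathcal H(B)=B[\ell_B]\ge G_0[\ell_B]=\mathcal H(G_0)+\epsilon.$$

The pair is therefore feasible, and $D(A\|G_1)\le e^*$. This proves (13).

*Structure of the maximizer.* Suppose $e^*>0$. Let $P^*$ be any maximizer and $(A^*,B^*)$ any minimizer. If $A^*[\ell_{P^*}]<G_0[\ell_{P^*}]$, then $(1-\eta)A^*+\eta G_1$ is feasible in (7) for small $\eta>0$. Convexity would give $E(P^*)\le(1-\eta)e^*$, a contradiction.

Hence $A^*[\ell_{P^*}]=G_0[\ell_{P^*}]=B^*[\ell_{P^*}]$, and every inequality in (15) is an equality. The first equality says that $D(B^*\|P^*)=0$, so $P^*=B^*$. The other two, together with (12), give (14). □

### Proof of Theorems 2 and 3

By (8) and (13), for $0<\epsilon<\epsilon_c$,

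$$\Gamma_k(\epsilon)=\max\{J_\lambda(A):\ (A,B)\text{ splits }G_0,\ J_u(B)\ge\epsilon\}.\tag{21}$$

The functions $u$ and $\lambda$ play symmetric roles in this trade-off. Both theorems therefore follow from one lemma, whose proof we give after deducing them.

**Lemma 3.** *Let $g,h$ be functions of $r+1$ tokens with $G_0[g]=G_0[h]=0$, and let $y>0$. Suppose some $Q^\circ\in\mathcal S_r$ has $J_g(Q^\circ)>y$ and $Q^\circ[h]<0$. Put*

$$R:=\min\{D(Q\|G_0):\ Q\in\mathcal S_r,\ J_g(Q)\ge y,\ Q[h]\le0\},$$

$$T_k:=\sup\{J_h(A):\ (A,B)\in\mathcal S_k^2\text{ splits }G_0,\ J_g(B)\ge y\}.$$

*Then $R>0$ and $T_k=\exp\{-kR-\Theta(k^{1/3})\}$.*

For Theorem 2, take $(g,h,y)=(u,\lambda,\epsilon)$ and use (19) and (21).

For Theorem 3, take $(g,h,y)=(\lambda,u,\delta)$. By Lemma 1,

$$\delta_0=\max\{J_\lambda(Q):Q\in\mathcal S_r,\ Q[u]\le0\}.$$

Since $\epsilon_c>0$, we have $G_0\neq U$, and so $U[u]>0$. The mixing argument used for (19) then supplies $Q^\circ$.

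For large $k$, Lemma 3 gives $0<T_k<\epsilon_c$. Exchanging the names of the two components shows that $T_k$ is the supremum of $J_u(B)$ over splittings with $J_\lambda(A)\ge\delta$. By (21), $\Gamma_k(\epsilon)\ge\delta$ for $0<\epsilon<T_k$, and $\Gamma_k(\epsilon)<\delta$ for $T_k<\epsilon<\epsilon_c$. The infimum in Theorem 3 is therefore $T_k$. □

### Proof of Lemma 3

All constants below are independent of $k$.

**Step 1: the minimizer.** Since $J_g(G_0)=0<y$, the source $G_0$ is infeasible and $R>0$. The point $Q^\circ$ is strictly feasible. Hence there are multipliers $\kappa,\mu\ge0$ such that any minimizer $Q^*$ in the definition of $R$ also minimizes

$$\mathcal L(Q):=D(Q\|G_0)-\kappa\big(J_g(Q)-y\big)+\mu Q[h]$$

over $\mathcal S_r$, with value $R$. From $R\le\mathcal L(G_0)=\kappa y$ we get $\kappa>0$.

With $f=(\kappa g-\mu h)/(1+\kappa)$, we have $\mathcal L=\kappa y-(1+\kappa)J_f$. By (10), $Q^*=G^f$ is a model of order $r$, and

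$$\mathcal L(Q)=R+(1+\kappa)D(Q\|Q^*)\qquad\text{for all }Q\in\mathcal S_k,\ k\ge r.$$

Put $w:=\ell_{G_0}-\ell_{Q^*}$, so that

$$D(Q\|G_0)=D(Q\|Q^*)+Q[w].\tag{22}$$

If $B\in\mathcal S_k$ has $J_g(B)\ge y$ and $B[h]\le0$, then $\mathcal L(B)\le D(B\|G_0)$. The last two displays then give

$$B[w]\ge R+\kappa D(B\|Q^*).\tag{23}$$

The function $w$ is not trivial, because $Q^*[w]=R>0>G_0[w]$. We will also use the log-likelihood ratio of a window,

$$S(x_{0:k}):=\log\frac{Q^*(x_{0:k})}{G_0(x_{0:k})}=\sum_{i=r}^kw(x_{i-r:i})+O(1),\tag{24}$$

whose bounded term depends only on $x_{0:r-1}$.

**Step 2: upper bound on $T_k$.** Let $(A,B)$ split $G_0$, with $J_g(B)\ge y$ and $J_h(A)>0$. Then $A[h]>0>B[h]$, so (23) applies.

Let $K:=\max_{x_{0:k}}B/G_0>1$. By (12), $1-p\le1/K$. Hence

$$J_h(A)\le A[h]=-\frac{1-p}{p}B[h]\le\frac{\|h\|_\infty}{K-1}.$$

It suffices to show that $\log K-kR$ is at least a positive constant times $k^{1/3}$.

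Put $d:=D(B\|Q^*)$ and $V:=S-\log K$. Since $B\le KG_0$, we have $B[e^V]\le1$. It follows that $B[V]\le0$ and $B[V_+]\le1$.

By (23) and (24), $B[S]\ge kR+\kappa kd-C_0$ for a constant $C_0$. Set $M:=\log K-kR+C_0+2$. Then

$$0\le-B[V]\le M-2-\kappa kd,\qquad B[|V|]=2B[V_+]-B[V]\le M.$$

With Markov's inequality, we obtain

$$M\ge2,\qquad d\le\frac M{\kappa k},\qquad B(|V|\le4M)\ge\frac34.\tag{25}$$

We show that these bounds are incompatible when $M$ is small. By (F2), $w$ has positive asymptotic variance under $Q^*$. The central limit theorem then gives a constant $C_1$ with the following property. For all $M\ge1$ and $j\ge C_1M^2$, and from every initial context, the sum of $j$ successive values of $w$ under $Q^*$ falls in any given interval of length $8M$ with probability at most $1/2$.

Take $j=\lceil C_1M^2\rceil$. If $j>k-r$, then $M$ is at least of order $\sqrt k$ and we are done. Otherwise, let $B'$ be the law on windows that draws $x_{0:k-j}$ from $B$ and generates the last $j$ tokens with the transition probabilities of $Q^*$. By (24) and the choice of $j$,

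$$B'(|V|\le4M)\le\tfrac12.$$

By stationarity, $H_B(X_i\mid X_{0:i-1})\ge\mathcal H(B)$ for $i\le k$. The relative entropy of the window law $B$ from $B'$ is therefore

$$\sum_{i=k-j+1}^k\Big(B[\ell_{Q^*}]-H_B(X_i\mid X_{0:i-1})\Big)\le jd.$$

The two laws differ by at least $1/4$ on the event $\{|V|\le4M\}$, so Pinsker's inequality gives $jd\ge1/8$. Combining this with (25),

$$(C_1M^2+1)M\ge\kappa k/8.$$

Thus $M$, and with it $\log K-kR$, is at least of order $k^{1/3}$.

**Step 3: lower bound on $T_k$.** We construct $B$ by running $Q^*$ while confining its partial sums. Let

$$j=\lceil k^{2/3}\rceil,\qquad\theta=C_2/j,\qquad Q_\theta=(1-\theta)Q^*+\theta Q^\circ\in\mathcal S_r,$$

where $C_2$ is a constant chosen below and $k$ is large.

Let $\xi$ be a vector of functions of $r+1$ tokens whose coordinates form a basis modulo the trivial functions. Center it so that $Q^*[\xi]=0$. By (F2), its asymptotic covariance under $Q^*$ is nonsingular. For a sequence $Y_1,Y_2,\ldots$ following a fixed initial context, put

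$$W_i:=\sum_{l=1}^i\big(\xi(Y_{l-r:l})-Q_\theta[\xi]\big).$$

Divide time into blocks of length $j$. Call a block *good* if $|W_i|\le2\sqrt j$ throughout the block and $|W_i|\le\sqrt j$ at its end.

There is a constant $\pi_0\in(0,1)$, independent of $C_2$, such that for large $k$ a block is good with $Q^*$-probability at least $\pi_0$. This holds from every context and every starting point with $|W|\le\sqrt j$.

To see this, note that the drift over a block, $jQ_\theta[\xi]=C_2Q^\circ[\xi]$, is bounded. The rescaled increments therefore converge to a nondegenerate Brownian motion that does not depend on $C_2$. Consider the open event that this motion, started at $z$, stays in the open ball of radius $2$ up to time $1$ and ends in the open unit ball. Its probability is positive and lower semicontinuous on $|z|\le1$. Take $\pi_0$ to be half its minimum. The uniform claim follows from the portmanteau theorem, applied along convergent sequences of rescaled starting points.

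Generate $Y$ one block at a time from the transition probabilities of $Q^*$, conditioning each block on being good. Let $B$ be a limit point of $\frac1n\sum_{i=1}^n\mathrm{Law}(Y_{i:i+k})$ as $n\to\infty$. Then $B\in\mathcal S_k$, and it has three properties.

*(i) Means.* Since $W$ is bounded, $B[\xi]=Q_\theta[\xi]$. Hence $B$ and $Q_\theta$ give the same mean to every function of $r+1$ tokens.

*(ii) Divergence.* The law of $Y_{1:n}$ has density at most $\pi_0^{-\lceil n/j\rceil}$ with respect to the chain $Q^*$ with the same initial context. By the chain rule, the relative entropies of the tokens given their whole past thus have long-run average at most $\log(1/\pi_0)/j$. Conditioning only on the last $k$ tokens cannot increase these terms. Since conditional relative entropy is convex and continuous in the window law,

$$D(B\|Q^*)\le\log(1/\pi_0)/j.$$

*(iii) Density.* A window meets at most $k/j+2$ blocks. Condition on everything before the first of them. Every context has positive stationary probability under $Q^*$, so for a constant $C_3$,

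$$\Pr(Y_{i:i+k}=x)\le C_3\,\pi_0^{-k/j-2}\,Q^*(x).$$

The function $w$ is a linear combination of the coordinates of $\xi$ plus a trivial function, and $|W|\le2\sqrt j$ at all times. By (24), every window $x$ that can occur therefore satisfies

$$S(x)\le kQ_\theta[w]+O(\sqrt j)=kR+O(k/j+\sqrt j).$$

Since $Q^*(x)=G_0(x)e^{S(x)}$, we conclude that $B\le KG_0$ with $\log K=kR+O(k^{1/3})$.

It remains to check the constraints. Put $\eta:=J_g(Q^\circ)-y>0$. By (22),

$$Q^*[g-w]=J_g(Q^*)\ge y,\qquad Q^\circ[g-w]\ge J_g(Q^\circ)=y+\eta.$$

Using (22), (i) and (ii),

$$J_g(B)=Q_\theta[g-w]-D(B\|Q^*)\ge y+\frac{C_2\eta-\log(1/\pi_0)}{j}.$$

Choose $C_2=\log(1/\pi_0)/\eta$, so that $J_g(B)\ge y$. By (i), we also have $B[h]\le\theta Q^\circ[h]=:-b$, where $b>0$ is of order $k^{-2/3}$. Lemma 2 now gives

$$T_k\ge\frac{b^2}{4K}\ge\exp\{-kR-O(k^{1/3})\}.\qquad\square$$

### Proof of Theorem 4

We first check that the variances are positive. The function $\lambda$ is not trivial because $G_1[\lambda]>0$, and $u$ is not trivial because $U[u]>0$. If $\lambda-tu$ were trivial for some $t>0$, then $Q[\lambda]\le0$ would imply $J_u(Q)\le Q[u]\le0$, contrary to $\epsilon_c>0$. Thus $\sigma_t>0$ for all $t\ge0$.

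For a function of $r+1$ tokens, a bar denotes its average over the $k+1-r$ positions in a window. This averaging preserves means under every $Q\in\mathcal S_k$. By (F2), under $G_0$ the vector $\sqrt k(\bar\lambda,\bar u)$ has bounded second moments and converges in law to a centered Gaussian vector $(N_\lambda,N_u)$. Write $s=\lambda-tu$.

**Upper bound.** Let $(t,z)$ be feasible in (18). Take $z'>z$, $\tau=\sigma_tz'/\sqrt k$ and $f=-(\bar s-\tau)_+/t$. Since $f\le0$, we have $\Pi(f)\le0$. By (10),

$$D(G_0\|G^f)\le\frac{G_0[(\bar s-\tau)_+]}t=\frac{\sigma_t\psi(z')+o(1)}{t\sqrt k}.$$

This is below $c/\sqrt k$ for large $k$.

If $Q$ is feasible in (7) for $P=G^f$, then $Q[u]\le Q[f]-G_0[f]$ by (11). Therefore

$$\begin{aligned}J_\lambda(Q)\le Q[\bar s]+tQ[u]&\le Q[\bar s-(\bar s-\tau)_+]+G_0[(\bar s-\tau)_+]\\&\le\tau+G_0[(\bar s-\tau)_+]=G_0[(\tau-\bar s)_+].\end{aligned}$$

By (7) and (8), $\limsup\sqrt k\,\Gamma_k(c/\sqrt k)\le\sigma_t\psi(-z')$. Let $z'\downarrow z$.

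**Lower bound.** We first split the Gaussian limit, and then transfer the splitting to windows.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. From $\psi(z)=\varphi(z)-z(1-\Phi(z))$ we get

$$\varphi(z)=\Phi(z)\psi(z)+(1-\Phi(z))\psi(-z).\tag{26}$$

For $t>0$, define

$$Z=\frac{N_\lambda-tN_u}{\sigma_t},\qquad a_t=\mathbb E[N_\lambda Z],\qquad b_t=-\mathbb E[N_uZ],$$

so that $a_t+tb_t=\sigma_t$. Let $z_t$ solve $\sigma_t\psi(z_t)=tc$. The quantity

$$\mathbb E[N_u\mid Z<z_t]=b_t\,\varphi(z_t)/\Phi(z_t)\tag{27}$$

is continuous in $t$. As $t\to0$, we have $z_t\to\infty$ and (27) tends to zero. As $t\to\infty$, both $b_t$ and $\sigma_t/t$ tend to the standard deviation $\sigma_u$ of $N_u$, and $z_t$ tends to the solution of $\sigma_u\psi(z)=c$. By (26), the limit of (27) then exceeds $c$.

Fix a $t$ at which (27) equals $c$, and write $z=z_t$. Then $b_t>0$ and $tb_t\varphi(z)=\sigma_t\Phi(z)\psi(z)$. By (26),

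$$\mathbb E[N_\lambda\mid Z>z]=\frac{a_t\varphi(z)}{1-\Phi(z)}=\sigma_t\psi(-z).$$

Lowering the cutoff $z$ slightly, with $t$ fixed, makes the conditional mean of $N_u$ strictly larger than $c$. We then smooth the indicator of the upper half-line. For any $\eta>0$, this gives a Lipschitz function $q$, with values in a compact subset of $(0,1)$, such that

$$\frac{\mathbb E[N_u(1-q(Z))]}{\mathbb E[1-q(Z)]}>c,\qquad\frac{\mathbb E[N_\lambda q(Z)]}{\mathbb E[q(Z)]}>\sigma_t\psi(-z)-\eta.\tag{28}$$

To obtain stationary components, we work on a cycle. Let $j=\lceil\log^2k\rceil$ and $m=k+1+j$. With indices taken modulo $m$, give a word $x_{0:m-1}$ the weight

$$q\Big(\frac1{\sigma_t\sqrt k}\sum_{i=0}^{m-1}s(x_{i-r:i})\Big)\prod_{i=0}^{m-1}G_0(x_i\mid x_{i-r:i-1}).$$

Write the marginal of this measure on $x_{0:k}$ as $\tilde q(x_{0:k})G_0(x_{0:k})$. The weights are invariant under rotation, so $\tilde qG_0$ is a multiple of an element of $\mathcal S_k$.

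Summing the product alone over the last $j$ tokens gives

$$G_0(x_{r:k}\mid x_{0:r-1})\;G_0\big(X_{m:m+r-1}=x_{0:r-1}\mid X_{0:k}=x_{0:k}\big).$$

By (F2), this equals $G_0(x_{0:k})(1+O(e^{-c'j}))$ for some $c'>0$. Since $q$ is Lipschitz, we have, uniformly over windows,

$$\tilde q(x_{0:k})=q(Z_k)+O(j/\sqrt k),\qquad Z_k:=\frac1{\sigma_t\sqrt k}\sum_{i=r}^{k-1}s(x_{i-r:i}).$$

In particular, $\tilde q$ is bounded away from $0$ and $1$ for large $k$. With $p=G_0[\tilde q]$, the pair

$$A=\tilde qG_0/p,\qquad B=(1-\tilde q)G_0/(1-p)$$

splits $G_0$.

Because $Z_k$ does not depend on $x_k$, the transition probabilities of $A$ and $B$ agree with those of $G_0$ up to a factor $1+O(j/\sqrt k)$. Hence $D(A\|G_0)$ and $D(B\|G_0)$ are $O(j^2/k)=o(k^{-1/2})$.

Since $B[u]=B[\bar u]$ and $A[\lambda]=A[\bar\lambda]$, the central limit theorem and uniform integrability show that $\sqrt k\,J_u(B)$ and $\sqrt k\,J_\lambda(A)$ converge to the two ratios in (28). For large $k$, the pair is thus feasible in (21) at $\epsilon=c/\sqrt k$. Letting $\eta\to0$,

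$$\liminf_{k\to\infty}\sqrt k\,\Gamma_k(c/\sqrt k)\ge\sigma_t\psi(-z)>0.$$

The point $(t,z)$ is feasible in (18), and the upper bound holds at every feasible point. Hence the limit exists, the minimum is attained at $(t,z)$, and the two are equal. □
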